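# A FIRST-MOMENT PROOF OF THE HENZE–VOIGT STRONG LAW FOR SLOWLY CHANGING SYMMETRIC STATISTICS

Claude

*Autonomous unpublished manuscript*

Let $S_{\mathbf n}$ be an integrable statistic of $k$ independent i.i.d. samples of total size $n$. Suppose that it is symmetric within each sample and almost surely moves by at most a constant $d_{\mathbf n}$ when one observation is added. We give a short proof that, along any fixed sequence of sample sizes with $n\to\infty$ and $d_{\mathbf n}=o(\sqrt{n/\log n})$, a limit of $E[n^{-1}S_{\mathbf n}]$ is also the almost sure limit of $n^{-1}S_{\mathbf n}$. This contains the main theorem of Henze and Voigt (1992). The proof rests on exchanging two observations, and needs no variances, conditional expectations, martingales or moment generating functions.

*AMS subject classifications.* Primary 60F15; secondary 60E15, 62G10.

*Key words and phrases.* Almost sure convergence, symmetric statistics, bounded differences, exchangeable pairs, nearest neighbors, runs.

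## 1. Introduction

The strong law of Henze and Voigt [(1992), Theorem 2.3] reduces the almost sure convergence of many nonparametric statistics to the convergence of their means. Its original proof applies the inequality of Efron and Stein (1981) conditionally to each sample, obtains convergence on a sparse grid of sample sizes, and interpolates between the grid points.

The shortest alternative we know of is the standard combination of the Borel–Cantelli lemma with the bounded differences inequality [McDiarmid (1989)]. The work then lies in that inequality. Its usual proof constructs the Doob martingale, bounds the increments, estimates their conditional moment generating functions by convexity, combines these estimates, and optimizes an exponential Markov bound [Hoeffding (1963), Azuma (1967)]. Steinke and Ullman (2017) avoid generating functions by using many copies of the data and a randomized selection rule.

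This note shows that the strong law needs none of this apparatus. For the centered and scaled statistic $S$, we compute a single first moment and find that

$$
t\,P(S>t)\le n\,P(t<S\le t+1). \tag{1.1}
$$

Each unit step therefore reduces the tail probability by a known factor, which is enough for the Borel–Cantelli lemma.

The ingredients have precedents. Replacing observations one at a time by independent copies, and using antisymmetry under an exchange, is the device behind the covariance identities of Chatterjee [(2007), equation (6); (2008), Lemma 2.3], who applies them to exponentials, powers and other smooth functions. Here it is applied to an indicator. Bounding a truncated mean and iterating the resulting tail inequality is the method of Arratia and Baxendale [(2015), Lemma 2.1] for bounded size bias couplings. Related are the Gaussian tail bounds that Bobkov, Götze and Houdré (2001) derive from a covariance identity, and the local tail bounds of Devroye and Lugosi (2008). We have not found the argument below in the literature. What we offer as new is the proof; its conclusions can also be reached by the martingale method.

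The following observation takes the place of the Efron–Stein inequality. We write $I\{A\}$ for the indicator of $A$.

**LEMMA 1.1.** *Let $S,V,D$ be random variables with $|S-V|\le\frac12$ and $|D|\le1$ a.s. If $(D,V)$ and $(-D,V)$ have the same distribution, then for every real $t$,*

$$
E[D\,I\{S>t\}]\le P(S>t)-P(S>t+1).
$$

PROOF. Put $J=I\{V>t+\frac12\}$. Then $E[DJ]$ equals its own negative and so vanishes. Since $I\{S>t+1\}\le J\le I\{S>t\}$ a.s.,

$$
E[D\,I\{S>t\}]=E\big[D\,(I\{S>t\}-J)\big]\le P(S>t)-P(S>t+1).\qquad\square
$$

## 2. Main result

Fix $k\ge1$. Let $(X^{(i)}_j)_{j\in\mathbf N}$, $i=1,\dots,k$, be independent sequences, each consisting of i.i.d. random vectors in $\mathbf R^d$. For $\mathbf n=(n_1,\dots,n_k)\in\mathbf N^k$, put $n=n_1+\dots+n_k$. Let $S_{\mathbf n}$ be an integrable real statistic of the observations $X^{(i)}_j$, $j\le n_i$, $i\le k$, that is invariant under permutations within each sample. Writing $\mathbf e_i$ for the $i$th unit vector, we assume throughout this section that there are constants $d_{\mathbf n}>0$ with

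$$
|S_{\mathbf n}-S_{\mathbf n+\mathbf e_i}|\le d_{\mathbf n}\quad\text{a.s.},\qquad \mathbf n\in\mathbf N^k,\ i=1,\dots,k. \tag{2.1}
$$

**LEMMA 2.1.** *Under (2.1), for all $\mathbf n\in\mathbf N^k$ and $m\in\mathbf N$,*

$$
P\big(|S_{\mathbf n}-E[S_{\mathbf n}]|>2m\,d_{\mathbf n}\big)\le 2e^{-m(m-1)/(2n)}.
$$

PROOF. Fix $\mathbf n$. After applying the same affine map to all the statistics, we may assume that $E[S_{\mathbf n}]=0$ and $d_{\mathbf n}=\frac12$. List the observations as $Z_1,\dots,Z_n$, let $(Z'_1,\dots,Z'_n)$ be an independent copy of this list, and put

$$
W_r=S_{\mathbf n}(Z'_1,\dots,Z'_r,Z_{r+1},\dots,Z_n),\qquad r=0,\dots,n.
$$

Write $S=W_0$ and, for $1\le r\le n$, $D_r=W_{r-1}-W_r$. If $Z_r$ belongs to the $i$th sample, let $V_r$ be the value of $S_{\mathbf n+\mathbf e_i}$ on $Z_1,\dots,Z_n$ with $Z'_r$ added to that sample.

We check that Lemma 1.1 applies to $S,V_r,D_r$. Exchanging $Z_r$ and $Z'_r$ preserves the joint law of the observations, reverses the sign of $D_r$ and, by symmetry, fixes $V_r$. Hence $(D_r,V_r)$ and $(-D_r,V_r)$ have the same law. By (2.1), $|S-V_r|\le\frac12$ a.s. The exchange turns this into $|S^*-V_r|\le\frac12$ a.s., where $S^*$ is $S$ with $Z'_r$ in place of $Z_r$. Since $D_r$ has the same law as $S-S^*$, it follows that $|D_r|\le1$ a.s.

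Now $S=D_1+\dots+D_n+W_n$, where $W_n$ has mean zero and is independent of $S$. With $p_t=P(S>t)$, Lemma 1.1 gives

$$
t\,p_t\le E[S\,I\{S>t\}]=\sum_{r=1}^nE[D_r\,I\{S>t\}]\le n(p_t-p_{t+1}),
$$

which is (1.1). Thus

$$
p_{t+1}\le(1-t/n)\,p_t\le e^{-t/n}p_t .
$$

Taking $t=0,1,\dots,m-1$ in turn yields $p_m\le e^{-m(m-1)/(2n)}$. For the lower tail, change the sign of all the statistics. $\square$

**LEMMA 2.2.** *Put $m_n=1+\lceil\sqrt{2(k+1)\,n\log n}\,\rceil$. Under (2.1), with probability one,*

$$
|S_{\mathbf n}-E[S_{\mathbf n}]|\le2m_nd_{\mathbf n}\quad\text{for all but finitely many }\mathbf n\in\mathbf N^k .
$$

PROOF. By Lemma 2.1, the inequality fails at $\mathbf n$ with probability at most $2n^{-k-1}$. At most $n^{k-1}$ indices have total size $n$, so the failure probabilities sum to at most $2\sum_n n^{-2}<\infty$. The Borel–Cantelli lemma applies. $\square$

The strong law can now be read off.

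**THEOREM 2.3.** *In the setting of this section, including (2.1), let $(\mathbf n(j))_{j\in\mathbf N}$ be a nonrandom sequence in $\mathbf N^k$ whose total sizes $n(j)$ tend to infinity. Suppose that*

$$
d_{\mathbf n(j)}=o\Big(\sqrt{n(j)/\log n(j)}\Big). \tag{2.2}
$$

*This holds, in particular, if there are positive constants $K,\alpha_1,\dots,\alpha_k$ with*

$$
d_{\mathbf n}\le K\big(n_1^{1-\alpha_1}\cdots n_k^{1-\alpha_k}\big)^{1/(4k)},\qquad\mathbf n\in\mathbf N^k. \tag{2.3}
$$

*If $E[n(j)^{-1}S_{\mathbf n(j)}]\to b\in\mathbf R$, then $n(j)^{-1}S_{\mathbf n(j)}\to b$ almost surely.*

PROOF. Since $1\le n_i\le n$, condition (2.3) gives $d_{\mathbf n}\le Kn^{1/4}$ and hence (2.2). As $n(j)\to\infty$, the sequence $\mathbf n(j)$ eventually stays outside every finite set. Lemma 2.2 and (2.2) therefore show that, almost surely,

$$
\frac{|S_{\mathbf n(j)}-E[S_{\mathbf n(j)}]|}{n(j)}=O\bigg(d_{\mathbf n(j)}\sqrt{\frac{\log n(j)}{n(j)}}\bigg)\longrightarrow0.\qquad\square
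$$

REMARK. The theorem of Henze and Voigt is the case (2.3) under the following further assumptions, none of which was used:

- $E[S_{\mathbf n}^2]<\infty$, and $|n^{-1}S_{\mathbf n}|\le c$ a.s. for a constant $c$;
- $\alpha:=\alpha_1+\dots+\alpha_k>k-2$;
- $n_i(j)\to\infty$ and $n_i(j)/n(j)\to\tau_i>0$ for each $i$.

If the last two assumptions are kept, the $\alpha_i$ may have any signs. Indeed, (2.3) then gives $d_{\mathbf n(j)}=O(n(j)^{(k-\alpha)/(4k)})$. The exponent is less than $1/(2k)\le\frac12$, so (2.2) still holds.

REMARK. The proof shares two routine steps with the bounded differences argument: the triangle inequality giving $|S-S^*|\le1$, and the summation in Lemma 2.2. The martingale and all estimates of exponential moments are replaced by Lemma 1.1 and a telescoping sum. The price is a factor of about four in the exponent, since the martingale method gives $2e^{-2m^2/n}$ in Lemma 2.1. This has no effect on Theorem 2.3.

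## 3. Applications

When (2.1) holds with bounded $d_{\mathbf n}$, Lemma 2.2 gives the rate

$$
n^{-1}\big(S_{\mathbf n}-E[S_{\mathbf n}]\big)=O\big(\sqrt{n^{-1}\log n}\big)\quad\text{a.s. as }n\to\infty, \tag{3.1}
$$

uniformly over all divisions of $n$ into $k$ sample sizes. We record this for the examples of Henze and Voigt.

**3.1. *Nearest neighbor statistics.*** Suppose that the observations have a.e. continuous Lebesgue densities, and fix a norm on $\mathbf R^d$ and integers $l,r\ge1$. For one sample, count the points that are the $l$th nearest neighbor of their own $r$th nearest neighbor. For two samples, count the ordered pairs of points from the same sample in which the second is among the $r$ nearest neighbors of the first in the pooled data.

Henze and Voigt [(1992), proofs of Theorems 3.1 and 3.4] verify (2.1) for both counts with $d_{\mathbf n}$ constant. Hence both satisfy (3.1). The finitely many $\mathbf n$ for which the counts are undefined do not matter, because the proof of Lemma 2.1 uses (2.1) only at the given $\mathbf n$.

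**3.2. *Runs and empty blocks.*** Take two real samples with continuous distribution functions, so that ties have probability zero. A new observation changes the number $R_{n_1,n_2}$ of runs in the ordered pooled sample [Wald and Wolfowitz (1940)] by at most 2. The first sample cuts the line into $n_1+1$ blocks, and a new observation changes the number of blocks free of the second sample by at most 1. Both statistics therefore satisfy (3.1), whether or not densities exist or $n_1/n$ converges.

If the two distributions coincide, each of the $n-1$ adjacent pairs in the ordered pooled sample is mixed with probability $2n_1n_2/(n(n-1))$. In that case, almost surely and uniformly in $n_1+n_2=n$,

$$
R_{n_1,n_2}=\frac{2n_1n_2}{n}+O\big(\sqrt{n\log n}\big).
$$
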